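# Compressed Learning Beyond Johnson–Lindenstrauss: Nearly Optimal Measurement Bounds in an Unknown Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that sparsity in an unknown basis gives a polynomial saving in measurements, efficiently and for every distribution of the coefficients. Suppose that data in the unit ball are $k$-sparse in some unknown basis of $\mathbb R^n$, are separable with margin $\gamma$, and are all observed through one Gaussian matrix. The best previous bound for efficient learning, $O(1/\gamma^2)$ measurements, comes from random projection and makes no use of sparsity. For every fixed $\alpha>0$, we give a polynomial time learner that needs only $O((\sqrt k\log n/\gamma)^{1+\alpha})$ measurements. In the agnostic setting, its excess hinge loss with $m$ measurements decays as $1/m$ rather than $1/\sqrt m$. The guarantee requires only that the coefficients have $\ell_1$ norm at most $\sqrt k$, and the dictionary may be overcomplete and coherent. For this class we prove that $\Omega(\min\{n,1/\gamma^2,\sqrt k/\gamma\})$ measurements are necessary, even with a known basis and unlimited computation.

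## 1 Introduction

Compressed sensing [2, 3] acquires a sparse signal through a few random linear measurements. The sensor does not need the basis in which the signal is sparse, but the decoder does, and without it recovery is in general impossible [4]. Calderbank, Jafarpour and Schapire [1] observed that classification is different. They proved that an SVM trained on the measurements competes with the best linear classifier in the data domain, even when the basis is unknown. For $k$-sparse data in the unit ball and $m$ Gaussian measurements, their bound on the excess hinge loss over a classifier $\mathbf w$ is
$$O\big(\|\mathbf w\|\,(k\log(n/k)/m)^{1/4}\big).$$
They also suggested that a learner could get by with fewer measurements if it computed more.

Random projection alone gives excess loss $O(\|\mathbf w\|/\sqrt m)$ whenever the matrix is drawn independently of the data. Thus $O(1/\gamma^2)$ measurements suffice for margin $\gamma$, whether the data are sparse or not [5, 6]. This leaves open whether sparsity in an unknown basis lets an efficient learner use any fewer measurements.

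In this paper we show that it does. Our learner has excess loss about $\|\mathbf w\|\sqrt k/m$, so it needs about $\sqrt k/\gamma$ measurements. This improves on $1/\gamma^2$ whenever $k$ is polynomially smaller than $1/\gamma^2$, and the saving is quadratic for very sparse data. No linear classifier in the measurement domain achieves this, even for $k=2$. For data whose coefficients are bounded in $\ell_1$, the usual model of compressible signals, the bound is nearly optimal even among learners that know the basis.

Previous extensions of [1] treat other losses [7], or give refined bounds for compressed classifiers and their ensembles [8, 9]. To our knowledge, none goes below $1/\gamma^2$ for all sparse distributions. One could instead learn the dictionary first, but the recovery algorithms of [10, 11, 12] need random or partly random coefficients.

The closest works are two distribution-free approaches to dictionary learning. Bhaskara and Tai [13] find an approximate sparse factorization of the observed vectors. Applied to the measurements, this approximates $A\mathbf x$, whereas we must approximate linear functions of the unobserved $\mathbf x$. Hazan and Ma [14] compress dictionary-sparse data by a sum-of-squares relaxation. They treat coordinates as examples and trade time against a factor $n^{1/p}$, as we do. However, their encoder keeps different coordinates of different examples, which makes reconstruction possible. In our setting, the kernel of $A$ is never observed.

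We read the measurements one at a time and predict each from polynomials in the smoothed signs of the earlier prediction errors. Several ingredients are borrowed. Making errors orthogonal to a family of tests is the principle of defensive forecasting [15] and multicalibration [16]. Our potential is that of the $p$-norm algorithms [17], and Pisier [18] proved martingale-type inequalities under polynomial orthogonality conditions. The last step is a form of the debiasing used in sparse regression [19], which gives the rate $1/m$ when the basis is known. What is new is a feature map that reaches this rate with no knowledge of the basis.

Section 2 fixes notation, and Section 3 states the algorithm and the main theorem. Section 4 proves the key inequality, from which Section 5 derives the theorem. Section 6 treats separable data by boosting, Section 7 gives the lower bounds, and Section 8 concludes.

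## 2 Notations

Examples $(\mathbf x,y)$ are drawn from a distribution $\mathcal D$, with $\|\mathbf x\|\le1$ and $y\in\{-1,1\}$. Norms without a subscript are Euclidean. We say that $\mathcal D$ has *margin* $\gamma$ if some unit vector $\mathbf w$ satisfies $y\,\mathbf w^\top\mathbf x\ge\gamma$ almost surely.

**Definition 1.** *$\mathcal D$ is $(n,B,\sigma)$-compressible if there are a matrix $\Psi$ with $n$ columns $\boldsymbol\psi_j$ of norm at most $1$, and a measurable coefficient map $\mathbf s=\mathbf s(\mathbf x)$, such that*
$$\|\mathbf s\|_1\le B\qquad\text{and}\qquad \mathbf E_{\mathcal D}\|\mathbf x-\Psi\mathbf s\|\le\sigma .$$

Data that are $k$-sparse in an orthonormal basis of $\mathbb R^n$ are $(n,\sqrt k,0)$-compressible. In general $\Psi$ need not be square or incoherent, and the ambient dimension plays no role in our upper bounds.

The measurement matrix $A$ has $m=2T$ rows. Its entries are independent $\mathcal N(0,1)$ variables, drawn independently of the data. Its first $T$ rows $\mathbf g_1,\dots,\mathbf g_T$ form the matrix $A_1$, and the remaining rows form $A_2$. The learner sees only pairs $(A\mathbf x,y)$.

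The symbol $\mathbf E_{\mathcal D}$ denotes expectation over a test example, with everything else held fixed. The symbol $\mathbb E$ denotes expectation over all other randomness, including $A$ and the training data.

### 2.1 Soft Margin SVM's

The hinge loss of a real-valued predictor $f$ is
$$H_{\mathcal D}(f)=\mathbf E_{\mathcal D}\max\{0,1-yf(\mathbf x)\}.$$
We write $H_{\mathcal D}(\mathbf w)$ when $f(\mathbf x)=\mathbf w^\top\mathbf x$. Given a feature map $F$ and $M$ examples, the soft margin SVM $\hat{\mathbf v}$ minimizes the empirical hinge loss of $\mathbf v^\top F$ plus $\|\mathbf v\|^2/(2C)$. We need the standard stability bound [20] in a form that allows unbounded features.

**Lemma 2.1.** *For every fixed $F$ and $\mathbf v$,*
$$\mathbb E\,H_{\mathcal D}(\hat{\mathbf v}^\top F)\le H_{\mathcal D}(\mathbf v^\top F)+\frac{\|\mathbf v\|^2}{2C}+\frac{2C}{M}\,\mathbf E_{\mathcal D}\|F\|^2 .$$

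**Proof:** Let $F_i$ be the features of the $i$th example. Replace this example by an independent copy with features $F'$, and let $\hat{\mathbf v}'$ be the new solution. The two objectives are $(1/C)$-strongly convex, and their difference is $(\|F_i\|+\|F'\|)/M$-Lipschitz. Hence
$$\|\hat{\mathbf v}-\hat{\mathbf v}'\|\le C(\|F_i\|+\|F'\|)/M .$$
By symmetry, the expected gap between the true and empirical losses of $\hat{\mathbf v}$ equals the expected difference between the losses of $\hat{\mathbf v}'$ and $\hat{\mathbf v}$ on the $i$th example. This is at most $\mathbb E[\|F_i\|\|\hat{\mathbf v}-\hat{\mathbf v}'\|]\le 2C\,\mathbf E_{\mathcal D}\|F\|^2/M$. Finally, the empirical loss of $\hat{\mathbf v}$ is at most the empirical objective at $\mathbf v$. ∎

All optimization problems below are explicit and strongly convex. They can be solved to any inverse polynomial accuracy in polynomial time, and we treat their solutions as exact.

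## 3 Compressed Learning with Residual Features

The algorithm takes an even integer $p\ge2$, a norm bound $W\ge1$, and an accuracy $\epsilon\in(0,1]$. Set
$$d=(T+1)^{p-1},\quad \lambda=\frac1{16T},\quad \delta=\frac{\epsilon}{36W},\quad C=\frac W\delta,\quad M=\Big\lceil 4\Big(\frac d{\delta\lambda}\Big)^4\Big\rceil .$$
Let $h(u)=\sqrt{u^2+\delta^2}$. Its derivative $h'$ is a smoothed sign function, with values in $[-1,1]$.

We construct functions $\beta_1,\dots,\beta_T$ of $\mathbf x$, one after another. For $1\le t\le T+1$, let
$$\boldsymbol\phi_t=(1,\beta_1,\dots,\beta_{t-1},0,\dots,0)^{\otimes(p-1)}\in\mathbb R^d, \tag{1}$$
where the vector in parentheses has length $T+1$. Thus $\boldsymbol\phi_t$ lists the monomials of degree less than $p$ in the functions built before stage $t$.

**Algorithm.**

1. For $t=1,\dots,T$, take $M$ fresh unlabeled examples and let $\mathbf c_t$ minimize
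$$\hat J_t(\mathbf c)=\frac1M\sum_{i=1}^M h\big(\mathbf g_t^\top\mathbf x_i-\mathbf c^\top\boldsymbol\phi_t(\mathbf x_i)\big)+\frac\lambda2\|\mathbf c\|^2 .$$
Then define $\beta_t(\mathbf x)=h'\big(\mathbf g_t^\top\mathbf x-\mathbf c_t^\top\boldsymbol\phi_t(\mathbf x)\big)$.
2. Train the soft margin SVM on $M$ fresh labeled examples, with features $F(\mathbf x)=(A_2\mathbf x,\boldsymbol\phi_{T+1}(\mathbf x))$. Output $\hat f=\hat{\mathbf v}^\top F$.

By induction, $\beta_t(\mathbf x)$ is computed from the first $t$ measurements of $\mathbf x$. So training and prediction both take place in the measurement domain. The algorithm is not given $\Psi$, $B$, $\sigma$, or even $A$.

We now state the main result, whose proof is completed in Section 5.

**Theorem 3.1 (Compressed learning at rate $1/m$).** *Let $m=2T$ with $T\ge\max\{p,4\}$. The algorithm uses $m^{O(p)}(W/\epsilon)^{O(1)}$ examples and time. If $\mathcal D$ is $(n,B,\sigma)$-compressible, then for every $\mathbf w$ with $\|\mathbf w\|\le W$,*
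$$\mathbb E\,H_{\mathcal D}(\hat f)\le H_{\mathcal D}(\mathbf w)+\|\mathbf w\|\left(\frac{6\sqrt p\,n^{1/p}B}{m}+\frac{2\sigma}{\sqrt m}\right)+\epsilon .$$

Every distribution is $(n,0,1)$-compressible, so the theorem contains the random projection rate. For $k$-sparse data it gives $O(\sqrt p\,n^{1/p}\sqrt k\,\|\mathbf w\|/m)$. The labels are arbitrary.

The proof has three steps. First, regression makes $\beta_t$ nearly orthogonal to all low degree polynomials in its predecessors. Such a sequence can have total correlation only $O(\sqrt T)$ with $T$ measurements of compressible data. Second, the correlation at stage $t$ bounds the error of predicting the $t$th measurement. The features therefore predict a fresh Gaussian measurement with error $O(1/\sqrt T)$. Third, a unit vector $\mathbf w$ differs from a combination of the rows of $A_2$ by a fresh Gaussian vector scaled by about $1/\sqrt T$. The two factors of $1/\sqrt T$ multiply.

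## 4 Orthogonality to Polynomials

In this section $\beta_1,\dots,\beta_T$ are arbitrary functions with values in $[-1,1]$, and $\boldsymbol\phi_t$ is given by (1). We measure the failure of orthogonality by
$$\zeta_t=\big\|\mathbf E_{\mathcal D}[\beta_t\boldsymbol\phi_t]\big\|,\qquad\boldsymbol\zeta=(\zeta_1,\dots,\zeta_T).$$
When $\boldsymbol\zeta$ is small, the $\beta_t$ satisfy the same $p$th moment bound as bounded martingale differences.

**Lemma 4.1.** *For every $\mathbf a\in\mathbb R^T$,*
$$\Big(\mathbf E_{\mathcal D}\Big(\sum_{t=1}^Ta_t\beta_t\Big)^p\Big)^{1/p}\le\sqrt{p+2\|\boldsymbol\zeta\|}\;\|\mathbf a\| .$$

**Proof:** By homogeneity, assume $\|\mathbf a\|=1$. Put $S_t=\sum_{i\le t}a_i\beta_i$. Fix $t$, and for real $u$ let
$$U=S_{t-1}+u\beta_t,\qquad Q(u)=1+\mathbf E_{\mathcal D}U^p,\qquad\omega(u)=Q(u)^{2/p}.$$
Since $p$ is even, $Q\ge1$. Differentiating twice gives
$$\omega'=2Q^{2/p-1}\,\mathbf E_{\mathcal D}[U^{p-1}\beta_t],$$
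$$\omega''=2(2-p)\,Q^{2/p-2}\big(\mathbf E_{\mathcal D}[U^{p-1}\beta_t]\big)^2+2(p-1)\,Q^{2/p-1}\,\mathbf E_{\mathcal D}[U^{p-2}\beta_t^2].$$
The first term of $\omega''$ is nonpositive. By $\beta_t^2\le1$ and Jensen's inequality, $\mathbf E_{\mathcal D}[U^{p-2}\beta_t^2]\le Q^{1-2/p}$. Hence $\omega''\le2(p-1)$ everywhere.

Next, $S_{t-1}^{p-1}$ is the inner product of $\boldsymbol\phi_t$ with $(0,a_1,\dots,a_{t-1},0,\dots,0)^{\otimes(p-1)}$, a vector of norm at most $1$. Therefore $|\omega'(0)|\le2\zeta_t$. Taylor's theorem at $u=a_t$ now gives
$$(1+\mathbf E_{\mathcal D}S_t^p)^{2/p}\le(1+\mathbf E_{\mathcal D}S_{t-1}^p)^{2/p}+2\zeta_t|a_t|+(p-1)a_t^2 .$$
Summing over $t$, starting from $S_0=0$, we get $(1+\mathbf E_{\mathcal D}S_T^p)^{2/p}\le1+2\|\boldsymbol\zeta\|+(p-1)$. ∎

The lemma holds for all $\mathbf a$ at once. In particular, it holds for the measured atoms $A_1\boldsymbol\psi_j$, although the learner does not know them and the $\beta_t$ depend on them.

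**Theorem 4.2.** *Let $\mathcal D$ be $(n,B,\sigma)$-compressible. For every matrix $A_1$ with rows $\mathbf g_1,\dots,\mathbf g_T$,*
$$\sum_{t=1}^T\mathbf E_{\mathcal D}[\beta_t\,\mathbf g_t^\top\mathbf x]\le B\sqrt{p+2\|\boldsymbol\zeta\|}\,\Big(\sum_{j=1}^n\|A_1\boldsymbol\psi_j\|^p\Big)^{1/p}+\sum_{t=1}^T\mathbf E_{\mathcal D}\big|\mathbf g_t^\top(\mathbf x-\Psi\mathbf s)\big| .$$

**Proof:** Since $|\beta_t|\le1$, the last sum bounds the contribution of $\mathbf x-\Psi\mathbf s$. For the rest, put $X_j=\sum_t(\mathbf g_t^\top\boldsymbol\psi_j)\beta_t$. Pointwise,
$$\sum_t\beta_t\,\mathbf g_t^\top\Psi\mathbf s=\sum_js_jX_j\le B\max_j|X_j|\le B\Big(\sum_jX_j^p\Big)^{1/p}.$$
By Jensen's inequality, the expectation of the right side is at most $B(\sum_j\mathbf E_{\mathcal D}X_j^p)^{1/p}$. Apply Lemma 4.1 to each $X_j$, with $\mathbf a=A_1\boldsymbol\psi_j$. ∎

## 5 Learning at Rate $1/m$ is Possible

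From now on the $\beta_t$ are the functions built by the algorithm. For a vector $\mathbf z$ in the data domain, define its regularized prediction error at stage $t$ by
$$\Gamma_t(\mathbf z)=\min_{\mathbf c}\Big\{\mathbf E_{\mathcal D}\big|\mathbf z^\top\mathbf x-\mathbf c^\top\boldsymbol\phi_t(\mathbf x)\big|+\frac\lambda2\|\mathbf c\|^2\Big\}.$$
We use three properties of this function.

- It is convex, being a partial minimum of a jointly convex function.
- It depends only on the first $t-1$ rows of $A$ and the first $t-1$ batches of examples.
- It satisfies $\Gamma_{t+1}\le\Gamma_t$. Indeed, the minimizer for $\Gamma_t$ vanishes on the coordinates that (1) pads with zeros, and $\boldsymbol\phi_{t+1}$ agrees with $\boldsymbol\phi_t$ on the other coordinates.

We first show that each $\beta_t$ is nearly orthogonal to the earlier features, and that its correlation with the $t$th measurement bounds the prediction error.

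**Lemma 5.1.** *We have $\mathbb E\|\boldsymbol\zeta\|\le1$. Moreover, for every $t\le T$,*
$$\mathbb E\,\Gamma_t(\mathbf g_t)\le\mathbb E\,\mathbf E_{\mathcal D}[\beta_t\,\mathbf g_t^\top\mathbf x]+2\delta .$$

**Proof:** Condition on $A$ and the first $t-1$ batches. Let $J_t$ be the population version of $\hat J_t$, let $\mathbf c^*$ be its minimizer, and put
$$\boldsymbol\xi_t=\nabla J_t(\mathbf c_t)=\lambda\mathbf c_t-\mathbf E_{\mathcal D}[\beta_t\boldsymbol\phi_t]. \tag{2}$$
Note that $\|\boldsymbol\phi_t\|^2\le d$. Since $\nabla J_t(\mathbf c^*)=0$, the vector $\nabla\hat J_t(\mathbf c^*)$ is a centered average of $M$ independent vectors of norm at most $\sqrt d$. Its second moment is thus at most $d/M$. Strong convexity gives $\|\mathbf c_t-\mathbf c^*\|\le\|\nabla\hat J_t(\mathbf c^*)\|/\lambda$. As $0\le h''\le1/\delta$, the gradient $\nabla J_t$ is Lipschitz with constant $d/\delta+\lambda\le2d/\delta$. Together these give
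$$\mathbb E\|\boldsymbol\xi_t\|^2\le\Big(\frac{2d}{\delta\lambda}\Big)^2\frac dM\le\frac{(\delta\lambda)^2}{d}. \tag{3}$$

We need two bounds on $\mathbf c_t$. First, $\nabla\hat J_t(\mathbf c_t)=0$ says that $\lambda\mathbf c_t$ is the empirical mean of $\beta_t\boldsymbol\phi_t$. So $\|\mathbf c_t\|\le\sqrt d/\lambda$ always.

Second, $\frac\lambda2\|\mathbf c_t\|^2\le\hat J_t(\mathbf c_t)\le\hat J_t(\mathbf 0)$. Averaged over $\mathbf g_t$ and the batch, $\hat J_t(\mathbf 0)$ is at most $1+\delta\le2$. So $\mathbb E\|\lambda\mathbf c_t\|^2\le4\lambda$.

By (2), $\zeta_t\le\|\lambda\mathbf c_t\|+\|\boldsymbol\xi_t\|$. The second bound and (3) therefore give
$$\mathbb E\|\boldsymbol\zeta\|\le\sqrt{4\lambda T}+\lambda\sqrt T\le1 .$$

For the other claim, let $r=\mathbf g_t^\top\mathbf x-\mathbf c_t^\top\boldsymbol\phi_t$. Then
$$\beta_tr=h'(r)\,r=h(r)-\delta^2/h(r)\ge|r|-\delta .$$
Using (2),
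$$\mathbf E_{\mathcal D}[\beta_t\,\mathbf g_t^\top\mathbf x]=\mathbf E_{\mathcal D}[\beta_tr]+\lambda\|\mathbf c_t\|^2-\mathbf c_t^\top\boldsymbol\xi_t\ \ge\ \Gamma_t(\mathbf g_t)-\delta-\|\mathbf c_t\|\|\boldsymbol\xi_t\| .$$
The first bound on $\mathbf c_t$ and (3) give $\mathbb E[\|\mathbf c_t\|\|\boldsymbol\xi_t\|]\le\delta$. ∎

It follows that the final features predict measurements that were never taken.

**Theorem 5.2.** *Let $\mathbf g$ be a standard Gaussian vector independent of $A_1$ and the unlabeled batches. Then*
$$\mathbb E\,\Gamma_{T+1}(\mathbf g)\le\Delta,\qquad\text{where}\quad\Delta=2Bn^{1/p}\sqrt{p/T}+\sigma+2\delta .$$

**Proof:** The row $\mathbf g_t$ is independent of the function $\Gamma_t$. Hence
$$\mathbb E\,\Gamma_{T+1}(\mathbf g)\le\mathbb E\,\Gamma_t(\mathbf g)=\mathbb E\,\Gamma_t(\mathbf g_t).$$
Sum over $t$, and apply Lemma 5.1 and Theorem 4.2. Since $\mathbb E|\mathbf g_t^\top\mathbf z|\le\|\mathbf z\|$ for fixed $\mathbf z$, the Cauchy–Schwarz inequality gives
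$$T\,\mathbb E\,\Gamma_{T+1}(\mathbf g)\le B\,\big(p+2\mathbb E\|\boldsymbol\zeta\|\big)^{1/2}\Big(\mathbb E\Big(\sum_j\|A_1\boldsymbol\psi_j\|^p\Big)^{2/p}\Big)^{1/2}+T\sigma+2T\delta .$$
Here $p+2\mathbb E\|\boldsymbol\zeta\|\le p+2\le2p$. The chi-square moments and $p\le T$ give
$$\mathbb E\|A_1\boldsymbol\psi_j\|^p\le T(T+2)\cdots(T+p-2)\le(2T)^{p/2}.$$
By Jensen's inequality, $\mathbb E(\sum_j\|A_1\boldsymbol\psi_j\|^p)^{2/p}\le2Tn^{2/p}$. Substitute these bounds and divide by $T$. ∎

The second half of the measurements reduces an arbitrary classifier to a small random one.

**Lemma 5.3.** *For every fixed unit vector $\mathbf w$ there is a vector $\mathbf v$, depending only on $A$ and the unlabeled batches, such that*
$$\mathbb E\,\mathbf E_{\mathcal D}\big|\mathbf w^\top\mathbf x-\mathbf v^\top F(\mathbf x)\big|\le\Delta\sqrt{2/T}\qquad\text{and}\qquad\mathbb E\|\mathbf v\|^2\le65 .$$

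**Proof:** Let
$$\boldsymbol\theta=A_2\mathbf w,\qquad\mathbf g_\perp=(I-\mathbf w\mathbf w^\top)A_2^\top\boldsymbol\theta/\|\boldsymbol\theta\| .$$
The vector $\boldsymbol\theta$ is standard Gaussian in $\mathbb R^T$ and is independent of $A_2(I-\mathbf w\mathbf w^\top)$. So $\mathbf g_\perp$ is standard Gaussian on $\mathbf w^\perp$, and $\boldsymbol\theta$, $\mathbf g_\perp$ and $\Gamma_{T+1}$ are mutually independent. By construction,
$$\mathbf w=\frac{A_2^\top\boldsymbol\theta}{\|\boldsymbol\theta\|^2}-\frac{\mathbf g_\perp}{\|\boldsymbol\theta\|}.$$
Let $\mathbf c$ attain the minimum in $\Gamma_{T+1}(\mathbf g_\perp)$, and take $\mathbf v=(\boldsymbol\theta/\|\boldsymbol\theta\|^2,\,-\mathbf c/\|\boldsymbol\theta\|)$. Since $2/\lambda=32T$,
$$\mathbf E_{\mathcal D}\big|\mathbf w^\top\mathbf x-\mathbf v^\top F\big|\le\frac{\Gamma_{T+1}(\mathbf g_\perp)}{\|\boldsymbol\theta\|},\qquad\|\mathbf v\|^2\le\frac{1+32T\,\Gamma_{T+1}(\mathbf g_\perp)}{\|\boldsymbol\theta\|^2}. \tag{4}$$

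Adding an independent $\mathcal N(0,1)$ multiple of $\mathbf w$ to $\mathbf g_\perp$ produces a standard Gaussian vector $\mathbf g$. By convexity, $\mathbb E\,\Gamma_{T+1}(\mathbf g_\perp)\le\mathbb E\,\Gamma_{T+1}(\mathbf g)$. The latter is at most $\Delta$ by Theorem 5.2. It is also at most $1$, as the choice $\mathbf c=\mathbf 0$ shows. Finally, $\mathbb E\|\boldsymbol\theta\|^{-2}=1/(T-2)\le2/T$. Taking expectations in (4) proves both claims. ∎

The vector $\mathbf v$ appears only in the analysis. The SVM competes with it, which finishes the argument.

**Proof of Theorem 3.1:** Apply Lemma 5.3 to $\mathbf w/\|\mathbf w\|$ and multiply the resulting $\mathbf v$ by $\|\mathbf w\|$. If $\mathbf w=\mathbf 0$, take $\mathbf v=\mathbf 0$. Apply Lemma 2.1 conditionally on $A$ and the unlabeled batches, and then average. The hinge loss is $1$-Lipschitz and $\mathbb E\,\mathbf E_{\mathcal D}\|F\|^2\le T+d$. Therefore
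$$\mathbb E\,H_{\mathcal D}(\hat f)\le H_{\mathcal D}(\mathbf w)+\|\mathbf w\|\Delta\sqrt{2/T}+\frac{65W^2}{2C}+\frac{2C(T+d)}M .$$
Since $T=m/2\ge4$,
$$\Delta\sqrt{2/T}\le\frac{6\sqrt p\,n^{1/p}B}m+\frac{2\sigma}{\sqrt m}+\sqrt2\,\delta .$$
We have $C=W/\delta$ and $M\ge(T+d)/\delta^2$. So the terms not involving $B$ or $\sigma$ add at most $(\sqrt2+32.5+2)W\delta\le\epsilon$ to $H_{\mathcal D}(\mathbf w)$.

The algorithm solves $T+1$ convex programs, each with $M$ examples and at most $T+d$ variables. This gives the stated cost. ∎

## 6 Boosting and Polynomial Time

For separable data we choose $p$ so that the running time is polynomial, and we reduce the error by boosting, as was proposed in [1]. Each round uses its own block of rows of $A$. This keeps the reweighted distribution independent of the rows used to learn it.

**Theorem 6.1.** *Let $\mathcal D$ be $(n,B,0)$-compressible with margin $\gamma$, where $n\ge3$, and let $0<\epsilon\le1/2$. Given $n$, $B$ and $\gamma$, one can learn a classifier with expected error at most $\epsilon$ in either of the following ways.*

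*(a) For any fixed $\alpha\in(0,1]$, in expected time polynomial in $n$, $B$, $1/\gamma$ and $1/\epsilon$, with*
$$m=O\Big(\Big(\frac{B\log n}\gamma\Big)^{1+\alpha}\log\frac1\epsilon\Big).$$

*(b) In expected time $m^{O(\log n)}\,\mathrm{poly}(1/\gamma,1/\epsilon)$, with*
$$m=O\Big(\Big(\frac{B\sqrt{\log n}}\gamma+\log n\Big)\log\frac1\epsilon\Big).$$

*In particular, this applies with $B=\sqrt k$ to data that are $k$-sparse in an unknown orthonormal basis.*

**Proof:** Note that $\gamma\le\min\{1,B\}$. Put
$$m_0=2\big\lceil\max\{p,\ 24\sqrt p\,n^{1/p}B/\gamma\}\big\rceil .$$
Some classifier of norm $W=1/\gamma$ has zero hinge loss. Theorem 3.1, with $m_0$ rows and accuracy $1/8$, therefore gives a predictor with expected hinge loss at most $1/4$. Its sign has expected error at most $1/4$.

We run AdaBoost [21] with the fixed step $\eta=\frac12\ln3$ for $R=\lceil7\ln(1/\epsilon)\rceil$ rounds, using $m=Rm_0$ rows. Let $f_1,\dots,f_{r-1}$ be the $\pm1$ classifiers found so far. Let $\mathcal D_r$ be $\mathcal D$ reweighted by $\exp(-\eta y\sum_{i<r}f_i)$, with normalizing constant $Z_{r-1}$.

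The distribution $\mathcal D_r$ is still $(n,B,0)$-compressible with margin $\gamma$, and it does not depend on the $r$th block of rows. It can be sampled by rejection, with acceptance probability at least $3^{-R}=\epsilon^{O(1)}$. Running the learner on $\mathcal D_r$ with the $r$th block gives $f_r$. Its error $\mathrm{err}_r$ under $\mathcal D_r$ has expectation at most $1/4$, conditionally on the earlier rounds. Since
$$Z_r=Z_{r-1}\big((1-\mathrm{err}_r)e^{-\eta}+\mathrm{err}_r\,e^{\eta}\big),$$
we obtain $\mathbb EZ_R\le(\sqrt3/2)^R\le\epsilon$. The error of the majority vote is at most $Z_R$. The expected running time is $m_0^{O(p)}\,\mathrm{poly}(1/\gamma,1/\epsilon)$.

For (a), let $K=3(B/\gamma)\ln n$ and $p=2\lceil\ln n/(2\alpha\ln K)\rceil$. Then $n^{1/p}\le K^\alpha$ and $p\le3\alpha^{-1}\ln n$, so $m_0=O(\alpha^{-1}K^{1+\alpha})$. Moreover $p\ln m_0=O(\ln K+\ln n)$, with a constant depending only on $\alpha$. Hence $m_0^p$ is polynomial in $n$ and $K$.

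For (b), take $p=2\lceil\ln n\rceil$, so that $n^{1/p}\le\sqrt e$. ∎

## 7 Lower Bounds

We now show that the dependence on $B/\gamma$ cannot be improved. The bound holds for every measurement matrix, even if the classifier knows the basis and the distribution.

**Theorem 7.1.** *Suppose that*
$$m\le\min\Big\{\frac n{100},\ \frac1{400\gamma^2},\ \frac B{200\gamma}\Big\}.$$
*For every distribution of $m\times n$ matrices $A$, there is a distribution $\mathcal D$ with margin $\gamma$ that is $(n,B,0)$-compressible in the standard basis and has the following property. On average over $A$, the best classifier that depends on $\mathbf x$ only through $A\mathbf x$ has error at least $0.3$.*

**Proof:** Work in the first $\nu=100m$ coordinates, and restrict $A$ to them. Let $\mathbf w$ be a uniformly random unit vector of $\mathbb R^\nu$. Given $\mathbf w$, let $y$ be a uniform sign and let
$$\mathbf x=\gamma(y\mathbf w+\mathbf g_\perp),$$
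where $\mathbf g_\perp$ is an independent standard Gaussian vector on $\mathbf w^\perp$. Then $y\,\mathbf w^\top\mathbf x=\gamma$.

Let $P$ be the orthogonal projection onto the row space of $A$, and let $\tau=\|P\mathbf w\|^2$. Observing $A\mathbf x$ is equivalent to observing $P\mathbf x/\gamma$. Given $y$, this vector is Gaussian with mean $yP\mathbf w$ and covariance $P-P\mathbf w\mathbf w^\top P$. Its component along $P\mathbf w$ has mean $y\sqrt\tau$ and variance $1-\tau$. The other components are independent of this one and of $y$. The Bayes error is therefore
$$\Pr\big[\mathcal N(0,1)>\sqrt{\tau/(1-\tau)}\,\big].$$
Since $\mathbb E\tau\le1/100$, we have $\tau\le1/10$ with probability at least $0.9$. In that case the Bayes error is at least $\Pr[\mathcal N(0,1)>1/3]>0.36$. Fix a vector $\mathbf w$ for which its average over $A$ is at least $0.32$.

The variable $\|\mathbf x\|^2/\gamma^2$ has mean $\nu$ and variance less than $2\nu$. By Chebyshev's inequality, $\|\mathbf x\|\le2\gamma\sqrt\nu$ except with probability less than $0.01$. Let $\mathcal D$ be the distribution conditioned on this event. Conditioning changes every error probability by less than $0.01$. Under $\mathcal D$,
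$$\|\mathbf x\|\le20\gamma\sqrt m\le1\qquad\text{and}\qquad\|\mathbf x\|_1\le\sqrt\nu\,\|\mathbf x\|\le200\gamma m\le B .\qquad∎$$

Each term in the minimum has a matching or nearly matching upper bound. In $\mathbb R^n$, a square Gaussian matrix loses no information. Theorem 3.1 with $B=0$ and $\sigma=1$ gives $O(1/\gamma^2)$. Theorem 6.1 gives $B/\gamma$, up to logarithms and an arbitrarily small loss in the exponent.

The next result shows that the nonlinear features are necessary.

**Proposition 7.2.** *There is an absolute constant $C_0$ such that the following holds for $n\ge C_0m$ and $m\le1/(1600\gamma^2)$. For some $2$-sparse distribution with margin $\gamma$, with probability at least $0.9$ over a Gaussian $A$, every affine threshold function of $A\mathbf x$ has error at least $1/3$.*

**Proof:** Let $\mathbf x=\gamma y\,\mathbf e_1+\frac12\mathbf e_J$, where $y$ is a uniform sign and $J$ is independent and uniform on $\{2,\dots,n\}$. If $\mathbf a_j$ denotes the $j$th column of $A$, then $A\mathbf x=\gamma y\,\mathbf a_1+\frac12\mathbf a_J$.

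Affine halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By uniform convergence [22], for $C_0$ large enough, with probability at least $0.95$ the empirical distribution of $\mathbf a_2,\dots,\mathbf a_n$ is within $0.05$ of $\mathcal N(0,I_m)$ on every affine halfspace. By Markov's inequality, $\|\mathbf a_1\|^2\le20m$ with probability at least $0.95$.

On these two events, replacing $\mathbf a_J$ by a fresh Gaussian vector changes the error of any affine threshold by at most $0.05$. After the replacement, the Bayes error is
$$\Pr[\mathcal N(0,1)>2\gamma\|\mathbf a_1\|]\ge\Pr[\mathcal N(0,1)>0.23]>0.4 .\qquad∎$$

**Remark 7.3.** Once the basis is fixed, the theorem of [1] allows $\mathcal D$ to depend on $A$. Ours does not, and on the compressible class no bound of order $B/\gamma$ could. Any matrix with $m<n$ rows has a unit vector $\mathbf w$ in its kernel with at most $m+1$ nonzero entries. The data $\mathbf x=\gamma y\mathbf w$ are then invisible, and $\|\mathbf x\|_1\le\gamma\sqrt{m+1}$. A guarantee uniform over distributions therefore needs $m\ge n$ or $m+1>B^2/\gamma^2$.

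## 8 Conclusion

We showed that computation can replace measurements in compressed learning. For compressible data, a polynomial time learner that knows nothing about the dictionary needs nearly the same number of Gaussian measurements as an unbounded learner that knows everything. That number is about $\min\{n,1/\gamma^2,B/\gamma\}$.

Three questions remain open. First, for exactly $k$-sparse data our upper bound is about $\sqrt k/\gamma$, while the construction of Theorem 7.1 gives only $\Omega(\min\{k,1/\gamma^2\})$. We do not know the optimal number for efficient learners on this smaller class. Second, the sample size and running time in Theorem 6.1(a) are polynomials whose degree grows as $\alpha$ decreases, and we do not know whether this growth is necessary. Third, Lemma 5.3 uses rotation invariance, and it would be useful to extend the result to structured measurement matrices.
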